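# Sharp Moment and Tail Bounds for Genealogical Reconstruction on Affine Attachment Trees

Claude

*Autonomous unpublished manuscript*

We determine, up to constant factors, the smallest $L^p$ error with which the rank of the $i$-th vertex can be estimated from the shape of an affine attachment tree, for all $i$, all $p>0$ and all affine parameters $a>-1$. For $p\ne 1+a$, one explicit ordering, which does not depend on $a$, $p$ or $i$, is optimal. For $p=1+a$, no ordering is optimal for all $i$, and a Kraft-type inequality decides which regular risk profiles are attainable. We also give an integral test for the logarithmic corrections to the power law $S^{-(1+a)}$ that can bound the tail of the relative error uniformly in $i$.

## 1 Introduction

### 1.1 Overview and Motivation

In an affine attachment tree, each new vertex joins an existing one with probability proportional to its degree plus a constant $a>-1$. The value $a=0$ gives preferential attachment (PA), and $a=\infty$ gives the uniform random recursive tree (URRT). We observe the tree with $n$ vertices and try to recover the order in which they arrived. Throughout,
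$$\gamma=\frac1{2+a},\qquad \beta=1+a=\frac{1-\gamma}{\gamma},\qquad \ell(i)=\log\frac{en}{i}.$$

Briend, Giraud, Lugosi and Sulem [4] studied the Jordan ordering in the URRT and PA models, through weighted sums of errors. Counathe [7] considered one vertex at a time. For $a\ge0$ and $i\ge3$, his main bound on the mean error of the Jordan ordering at the $i$-th vertex is of order $n^\gamma i^{1-\gamma}\ell(i)^{1-\gamma}$, and of order $i\,\ell(i)^2$ in the URRT. His lower bound, of order $i$, concerns the sum of the errors at times $i$ and $2i$.

For the URRT, Bäumler, Briend and Jorritsma [3] have since closed this gap. Their Jordan-2 ordering uses the subtree sizes of a vertex and of its parent, and it overestimates a rank by a factor $S$ with probability $O((1+\log S)/S^2)$. The case $i=1$ is the root-finding problem; see Bubeck, Devroye and Lugosi [5], Addario-Berry et al. [1] and, for PA, Contat et al. [6].

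This work treats every affine model, every vertex and every moment of the error. Define
$$\varphi_p(i)=\begin{cases} i & \text{if } p<\beta,\\ i\,\ell(i)^{1/p} & \text{if } p=\beta,\\ i\,(n/i)^{\gamma-(1-\gamma)/p} & \text{if } p>\beta.\end{cases}$$

1. **Moments** (Theorems 4.4 and 4.7). Every estimator has $L^p$ error at least of order $\varphi_p(i)$ at the $i$-th vertex. A single ordering $\hat\sigma_*$ attains this order for all $a$, all $i$ and all $p\neq\beta$.

2. **The critical moment** (Theorems 4.5 and 4.8). For finite $a$ and $p=\beta$, the order $\varphi_p(i)$ is attainable at any prescribed $i$, but not at all $i$ together. A profile $(r_i)$ satisfying the regularity condition (8) is attainable, up to a constant, exactly when
$$\sum_{i=b}^n \frac{\ell(i)^{1+1/p}}{r_i}\lesssim \ell(b)\quad\text{for all } b\le n .$$

3. **Tails** (Theorems 4.6 and 4.9). For finite $a$ and a prescribed $i$, the smallest probability of an error larger than $Si$ is of order $S^{-\beta}$ when $1\le S\le c(n/i)^\gamma$. Let $\omega\ge1$ be nondecreasing with $\omega(S^2)=O(\omega(S))$. Then a bound $C(\omega(S)/S)^\beta$ can hold for all $n$, $i$ and $S$ together if and only if $\int_1^\infty \frac{dS}{S\,\omega(S)}<\infty$.

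For the mean error, which is the loss used in [7], this gives the following orders.

| | Bound of [7] | Optimal error at a prescribed $i$ | Optimal $\max_i(\text{error}/i)$ |
|---|---|---|---|
| $0<a<\infty$ | $n^\gamma i^{1-\gamma}\ell(i)^{1-\gamma}$ | $i$ | $1$ |
| $a=0$ | $\sqrt{n\,i\,\ell(i)}$ | $i\,\ell(i)$ | $\log^2 n$ |
| $-1<a<0$ | | $i\,(n/i)^{-a/(2+a)}$ | $n^{-a/(2+a)}$ |

The heuristic reason for the exponent $\beta$ is as follows. The $i$-th vertex is still a leaf at time $m$ with probability about $(i/m)^{1-\gamma}$. It then resembles the roughly $i(m/i)^\gamma$ other children acquired by the first $i$ vertices up to time $m$.

Several ideas come from earlier work. The mechanism just described underlies the PA lower bound of [5]. Recognizing an old vertex through its neighbours is the idea of [6] and [3], and the use of several ancestors is proposed in [3, Section 1.5]. Counting central vertices through Ulam–Harris words follows [1, 3, 5]. Our description of the history given the shape is that of Crane and Xu [8]. The use of Hölder's inequality with a harmonic sum in Theorem 4.8 is borrowed from Arıkan's guessing inequality [2].

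### 1.2 Notations

The tree starts from an edge $v_1v_2$. For $t\geq2$, the vertex $v_{t+1}$ is joined to $u\in\{v_1,\dots,v_t\}$ with probability
$$\frac{d_t(u)+a}{(2+a)t-2},$$
where $d_t(u)$ is the degree of $u$ at time $t$. For $a=\infty$ this probability is $1/t$, and we set $\gamma=0$ and $\beta=\infty$.

We always assume $n\ge3$. The observation $T$ is the tree at time $n$, with uniformly random labels on its vertices. The true ordering is given by $\sigma(v_i)=i$. When $T$ is rooted at $v_1$, we write $\mathrm{pa}(v)$ for the parent of $v$, with $\mathrm{pa}(v_1)=v_1$, and $s(v)$ for the size of the subtree of $v$, including $v$.

An estimator $\hat\sigma$ is a bijection from the vertices to $[n]$, computed from $T$ and from independent randomness. Because the labels are random, this is equivalent to working with the label-invariant estimators of [4, 7]. For $p>0$, the risk at time $i$ is
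$$\mathcal R_{p,i}(\hat\sigma)=\big(\mathbb E|\hat\sigma(v_i)-i|^p\big)^{1/p}.$$

The constants hidden in $\lesssim$, $\gtrsim$ and $\asymp$ may depend on $a$, on $p$ and on other fixed parameters of a statement. They never depend on $n$, $i$ or $S$.

### 1.3 Ordering Procedures

Root $T$ at a centroid $c$, chosen at random if there are two. Let $v^{(k)}$ be the $k$-th ancestor of $v$ for this rooting, with $v^{(0)}=v$ and $c^{(1)}=c$. Let $B(v)$ be the subtree of $v$ for this rooting. Set
$$\hat s(v)=|B(v)|\ \text{ for } v\ne c,\qquad \hat s(c)=n/2.$$
Then $1\le \hat s\le n/2$, and $\hat s$ is nondecreasing along paths towards $c$. The Jordan ordering $\hat\sigma_J$ sorts the vertices by decreasing $|B(v)|$. All ties in this paper are broken uniformly at random.

Let $L=\lceil\log_2n\rceil$. The *level* of $v$ is $\lambda(v)=\lceil\log_2(n/\hat s(v))\rceil$. For $K\geq2$, the *$K$-type* of $v$ is
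$$(x,y,z)=\big(\lambda(v^{(K)}),\lambda(v^{(1)}),\lambda(v)\big),\qquad 1\le x\le y\le z\le L .$$
For a triple $\tau$, let $N^K_\tau$ be the number of vertices whose $K$-type is at most $\tau$ in every coordinate. Put
$$W_*(x,z)=\big(1+\min\{z-x,\,L-z\}\big)^2 .$$
The ordering $\hat\sigma_*$ sorts the vertices by increasing value of
$$\Lambda(v)=\min_{K\ge2}\ K^2\,(1+y-x)^2\,W_*(x,z)\,N^K_{(x,y,z)},$$
where $(x,y,z)$ is the $K$-type of $v$. Types no longer change once $K\ge n$, so $\hat\sigma_*$ is computable in polynomial time. It involves no parameter of the model.

We close the introduction with two deterministic lemmas.

**Lemma 1.1.** *For every vertex $v$, $\hat\sigma_*(v)\le4\Lambda(v)$.*

*Proof.* Fix $K$ and $g=y-x$, and fix either $z-x$ or $L-z$. The types with these values are totally ordered. Hence, for any $u>0$, at most $u$ vertices have such a type $\tau$ with $N^K_\tau\le u$: the largest of their types counts all of them. Therefore
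$$\#\{v:\Lambda(v)\le t\}\le 2t\sum_{K\ge2}K^{-2}\Big(\sum_{g\ge0}(1+g)^{-2}\Big)^2\le4t .$$
Take $t=\Lambda(v)$. □

**Lemma 1.2.** *For all $v$ and $k\ge0$, $\hat s(v^{(k)})\le s(\mathrm{pa}^k(v))$.*

*Proof.* As observed in [4], a vertex outside the path $\Pi$ from $v_1$ to $c$ has the same parent and the same subtree for both rootings. So the two ancestral lines of $v$ agree until they reach $\Pi$, and afterwards both stay in $\Pi$. On $\Pi$ we have $s\ge s(c)\ge n/2\ge\hat s$. □

## 2 Combinatorics Preliminaries

A *history* of $T$ is an ordering of its vertices in which every initial segment is connected. For finite $a$, the probability of a given sequence of attachments is proportional to $\prod_v\prod_{k=1}^{d_n(v)-1}(k+a)$. For $a=\infty$ it is constant. In both cases it depends only on the shape, so **given $T$, the ordering $\sigma$ is uniform among the histories of $T$** (see [8]). Exchanging the first two vertices preserves histories, so $(T,v_1)$ and $(T,v_2)$ have the same law.

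We use the hook formula [9]: a rooted forest with $N$ vertices has $N!/\prod_v(\text{subtree size of }v)$ orderings in which parents precede their children.

For $2\le t\le n$, define the *frontier*
$$F_t=\{v:\ \sigma(\mathrm{pa}(v))<t\le\sigma(v)\}.$$

**Lemma 2.1** (see [8]). *Given $T$ and $v_1,\dots,v_{t-1}$, the vertex $v_t$ equals $v\in F_t$ with probability $s(v)/(n-t+1)$. Consequently, for every estimator and every function $f\ge0$,*
$$\mathbb E f(\hat\sigma(v_t))\ \ge\ \mathbb E\sum_{v\in F_t}\frac{s(v)}n\,f(\hat\sigma(v)). \tag{1}$$

*Proof.* The remaining vertices form a forest of size $n-t+1$ whose roots are the elements of $F_t$. Apply the hook formula before and after removing $v$. Inequality (1) follows because $\hat\sigma$ and $\sigma$ are independent given $T$. □

The next lemma says that a vertex is unlikely to be old if several of its ancestors have small subtrees. Write $\pi_i(v)=\mathbb P(v_i=v\mid T)$.

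**Lemma 2.2.** *Let $K\ge2$ and $i\le n/2$. For every vertex $v$,*
$$\pi_i(v)\le C_K\,\frac{\hat s(v)}n\prod_{k=1}^K\min\Big\{1,\frac{i\,\hat s(v^{(k)})}n\Big\}.$$
*In particular, if $v$ has $K$-type $(x,y,z)$ and $h=\log_2i$, then*
$$\boxed{\pi_i(v)\lesssim 2^{-z}\,2^{-(y-h)_+}\,2^{-(K-1)(x-h)_+}.} \tag{2}$$

*Proof.* All probabilities are conditional on $T$. Write $\hat s_k=\hat s(v^{(k)})$. We first show that, for $0\le j\le K$,
$$\mathbb P\big(v_1\in B(v^{(j)})\big)\le C_K\prod_{k=j}^K\frac{\hat s_k}n . \tag{3}$$
This is trivial if $\hat s_j>n/3$, so assume $\hat s_j\le n/3$. The hook formula gives the rumor centrality identity of [10]:
$$\pi_1(w)=\pi_1(w^{(1)})\,\frac{\hat s(w)}{n-\hat s(w)}\qquad(w\ne c).$$
Since $\hat s\le n/2$ and $\hat s(c)=n/2$, iterating it yields $\pi_1(v^{(j)})\le\prod_{k=j}^K(2\hat s_k/n)$. By the same identity, the children of any $w\in B(v^{(j)})$ have total $\pi_1$-mass at most $\pi_1(w)\hat s_j/(n-\hat s_j)\le\pi_1(w)/2$. Summing over generations, $B(v^{(j)})$ has mass at most $2\pi_1(v^{(j)})$. This proves (3).

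Let $J$ be the least $j\le K$ with $v_1\in B(v^{(j)})$, and let $J=K+1$ if there is none. The event $J=0$ contributes at most the claimed bound, by (3).

Now condition on $v_1$ and suppose $J=j\ge1$. For $k<j$, the true parent of $v^{(k)}$ is $v^{(k+1)}$, and $s(v^{(k)})=\hat s_k$. For $v$ to arrive at time $i$, the vertices $v^{(j-1)},\dots,v^{(1)}$ must arrive in this order before time $i$. By Lemma 2.1, given the arrivals up to that of $v^{(k+1)}$, the vertex $v^{(k)}$ arrives at any specified time $t\le i$ with probability at most $2\hat s_k/n$. Successive conditioning gives
$$\mathbb P(v_i=v\mid J=j)\le\frac{2\hat s_0}n\prod_{k=1}^{j-1}\min\Big\{1,\frac{2i\hat s_k}n\Big\}.$$
Multiply by $\mathbb P(J=j)$, which is bounded by (3) if $j\le K$ and by $1$ otherwise, and sum over $j$. Finally, (2) follows from $\hat s\le n2^{1-\lambda}$ and $\lambda(v^{(k)})\ge x$ for $k\le K$. □

## 3 Uniform Attachment Model

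We record the URRT case first. Both statements are special cases of results in Section 4, whose proofs do not use them.

### 3.1 Upper Bound

**Proposition 3.1.** *In the URRT model, $\mathcal R_{p,i}(\hat\sigma_*)\le C_p\,i$ for every $p>0$ and every $i\in[n]$.*

*Proof.* Take $a=\infty$ in Theorem 4.4. □

For $p<2$, this order already follows from [3, Theorem 1.3], with the Jordan-2 ordering.

### 3.2 Lower Bound

**Proposition 3.2.** *In the URRT model, $\mathcal R_{p,i}(\hat\sigma)\ge c_p\,i$ for every estimator, every $p>0$ and every $i\in[n]$.*

*Proof.* Take $a=\infty$ in Theorem 4.7. □

This bound is also a consequence of [3, Proposition 1.2].

## 4 Affine Attachment Model

### 4.1 Context

From now on we identify $v_t$ with $t$ in computations about the growth process. We let the process continue after time $n$, and $\mathcal F_t$ denotes the $\sigma$-field generated by the process up to time $t$.

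Set $\theta=\gamma$ if $a<\infty$. If $a=\infty$, let $\theta$ be any fixed number in $(0,1)$. We need the following standard urn estimates.

**Lemma 4.1.** *Let $R\ge1$ be an integer.*

*(a) For $u\le n$, $\mathbb E[s(u)^R\mid\mathcal F_u]\lesssim(n/u)^R$.*

*(b) For $t\ge u$, $\mathbb E[d_t(u)^R\mid\mathcal F_u]\lesssim(t/u)^{\theta R}$.*

*(c) There is $c_0>0$ such that, calling $v$ large when $s(v)\ge c_0n/v$,*
$$\mathbb P(\mathrm{pa}(v)=u,\ v\text{ is large})\gtrsim u^{-\gamma}v^{\gamma-1}\qquad(1\le u<v\le n).$$

*(d) For $v\le n$, $\mathbb P(v\text{ is a leaf of }T)\asymp(v/n)^{1-\gamma}$.*

*Proof.* Taking logarithms shows that, for fixed $\xi\ge-(1-\gamma)$,
$$\prod_{l=b}^{t-1}\Big(1+\frac{\xi}{l-2\gamma}\Big)\asymp(t/b)^\xi\qquad(2\le b\le t). \tag{4}$$
Suppose that a positive process $X_t$ has increments in $\{0,1\}$ and increases with conditional probability at most $\mu X_t/(t-2\gamma)$. The product $X_t(X_t+1)\cdots(X_t+R-1)$ then grows in conditional mean by a factor at most $1+R\mu/(t-2\gamma)$. So if $X_b$ is a constant, (4) gives $\mathbb E[X_t^R\mid\mathcal F_b]\lesssim(t/b)^{\mu R}$.

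For (a), the case $u=1$ is trivial. For $u\geq2$, the subtree of $u$, when it has size $k$ at time $t$, grows with probability $(k-\gamma)/(t-2\gamma)$. Take $X_t=k-\gamma$ and $\mu=1$.

For (b), start at time $\max(u,2)$ with $\mu=\theta$. Take $X_t=d_t(u)+a$ if $a<\infty$, and $X_t=d_t(u)-1+1/\theta$ if $a=\infty$.

For (c), we have
$$\mathbb E[s(v)-\gamma\mid\mathcal F_v]=(1-\gamma)\frac{n-2\gamma}{v-2\gamma}\ge(1-\gamma)\frac nv .$$
By (a) and the Paley–Zygmund inequality, $\mathbb P(v\text{ is large}\mid\mathcal F_v)\gtrsim1$ for a suitable $c_0$. For finite $a$ and $v\geq3$, (4) gives $\mathbb E[d_{v-1}(u)+a]\asymp(v/u)^\gamma$, so that $\mathbb P(\mathrm{pa}(v)=u)\asymp u^{-\gamma}v^{\gamma-1}$. This last estimate is immediate when $v=2$ or $a=\infty$.

Part (d) is (4) with $\xi=-(1-\gamma)$, $b=\max(v,2)$ and $t=n$. □

**Remark (Jordan ordering).** The Jordan ordering puts the leaves last, in random order, so a leaf has mean rank at least $n/2$. By (d), $\mathbb E\hat\sigma_J(v_i)\gtrsim n^\gamma i^{1-\gamma}$. The polynomial factor in the bound of [7] can therefore be improved only by changing the estimator.

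### 4.2 Upper Bound

We begin by counting the vertices of each type. Put
$$M(x,z)=2^{(1-\theta)x+\theta z}.$$

**Lemma 4.2.** *Fix $K\geq2$, an integer $r\ge1$ and $0<\varepsilon<1-\theta$. For every type $\tau=(x,y,z)$,*
$$\boxed{\|N^K_\tau\|_r\lesssim 2^{\varepsilon(y-x)}M(x,z).}$$

*Proof.* For a vertex $u$ and a word $\mathbf k=(k_1,\dots,k_l)$ with $0\le l\le K$, let $b(u,\mathbf k)$ be the vertex reached from $u$ by moving to the $k_1$-th child in order of birth, then to its $k_2$-th child, and so on. This is a stopping time, taken to be infinite if the vertex never appears. Set $s(b)=0$ for $b>n$, and
$$\mu(u,\mathbf k)=u\,(k_1\cdots k_l)^{1/\theta}.$$

Let $b_k$ be the $k$-th child of $u$. The event $k^{1/\theta}u/b_k\ge\zeta$ forces $t=\lfloor k^{1/\theta}u/\zeta\rfloor$ to satisfy $t\geq u$ and $d_t(u)\ge k$. By Lemma 4.1(b), its conditional probability given $\mathcal F_u$ is $\lesssim\zeta^{-\theta R'}$ for every fixed integer $R'$. Hence, for every fixed integer $R$,
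$$\mathbb E[b_k^{-R}\mid\mathcal F_u]\lesssim(uk^{1/\theta})^{-R}.$$
Iterating along $\mathbf k$ and applying Lemma 4.1(a), we get $\mathbb E\,s(b(u,\mathbf k))^R\lesssim(n/\mu(u,\mathbf k))^R$. Take $R=6r$ and let $f(t)=\min(1,t^2)$. Markov's inequality gives
$$\mathbb P\big(s(b(u,\mathbf k))\ge n/m\big)^{1/(3r)}\lesssim f\big(m/\mu(u,\mathbf k)\big)\qquad(m>0). \tag{5}$$

By Lemma 1.2, a vertex $v$ counted by $N^K_\tau$ satisfies
$$s(\mathrm{pa}^K(v))\ge n2^{-x},\qquad s(\mathrm{pa}(v))\ge n2^{-y},\qquad s(v)\ge n2^{-z}.$$
If $v\ne1$, write $u=\mathrm{pa}^K(v)$ and $\mathrm{pa}(v)=b(u,\mathbf k)$, where $\mathbf k$ has length at most $K-1$. Then $v$ is the $k$-th child of $b(u,\mathbf k)$ for some $k$.

The $L^r$ norm of the indicator of three events $E_1\cap E_2\cap E_3$ is at most $\prod_j\mathbb P(E_j)^{1/(3r)}$. So Minkowski's inequality and (5) give
$$\|N^K_\tau\|_r\lesssim1+\sum_{u}\sum_{\mathbf k}\sum_{k\ge1}f\Big(\frac{2^x}u\Big)f\Big(\frac{2^y}{\mu(u,\mathbf k)}\Big)f\Big(\frac{2^z}{\mu(u,\mathbf k)k^{1/\theta}}\Big).$$
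For every $\xi>0$ we have $\sum_kf(\xi k^{-1/\theta})\lesssim\xi^\theta$ and $f(\xi)\le\xi^\varepsilon$. The triple sum is therefore
$$\lesssim2^{\theta z+\varepsilon y}\sum_uf(2^x/u)\,u^{-\theta-\varepsilon}\ \sum_{l=0}^{K-1}\Big(\sum_{k\geq1}k^{-1-\varepsilon/\theta}\Big)^l\lesssim2^{\theta z+\varepsilon y+(1-\theta-\varepsilon)x}.\qquad\square$$

For the rest of this subsection, fix $p>0$ and set
$$q=\lceil p\rceil+1,\qquad K=2q+2,\qquad\delta=\tfrac14\min(p,1-\theta),\qquad\varepsilon=\frac\delta{2q+1}.$$
All types are $K$-types for this value of $K$. Given an ordering, let $G_\tau$ be the largest rank of a vertex of type $\tau$, or $0$ if there is no such vertex.

For a deterministic weight $W(x,z)>0$, call the ordering *$W$-controlled* if
$$\|G_\tau\|_{2q}\lesssim2^{2\varepsilon(y-x)}M(x,z)W(x,z)\quad\text{for all }\tau=(x,y,z).$$
Call $W$ *admissible* if
$$\sum_{(x,z):\,M(x,z)W(x,z)\le t}M(x,z)\lesssim t\quad\text{for all }t>0 .$$
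Sums over $(x,z)$ always range over $1\le x\le z\le L$. Finally, let $\chi(u)=2^{-\delta u}$ for $u\le0$ and $\chi(u)=2^{-Ku}$ for $u>0$.

**Proposition 4.3.**

*(i) The ordering $\hat\sigma_*$ is $W_*$-controlled.*

*(ii) If $W$ is admissible, the ordering by increasing $2^{2\varepsilon(y-x)}M(x,z)W(x,z)$ is $W$-controlled.*

*(iii) Let $\hat\sigma$ be $W$-controlled, $i\le n/2$ and $h=\log_2i$. For all $t>0$,*
$$\mathbb P(\hat\sigma(v_i)>t)\lesssim\sum_{(x,z)}\chi(x-h)\,2^{-(1-\theta)(z-x)}\min\Big\{1,\frac{M(x,z)W(x,z)}t\Big\}^q. \tag{6}$$
*Moreover, with $\eta=(1+p)\theta-1$ and $\kappa=p-\eta=(1+p)(1-\theta)$,*
$$\mathbb E\,\hat\sigma(v_i)^p\lesssim\sum_{(x,z)}\chi(x-h)\,2^{\kappa x+\eta z}\,W(x,z)^p. \tag{7}$$

*Proof.* (i) Lemma 1.1 gives $G_\tau\le4K^2(1+y-x)^2W_*(x,z)N^K_\tau$. Apply Lemma 4.2.

(ii) Let $t$ be the score of the type $\tau$. Then $G_\tau$ is at most the sum of $N^K_{\tau'}$ over the types $\tau'$ with score at most $t$. Group these types by the difference $g$ between their first two coordinates. Lemma 4.2 and admissibility give
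$$\|G_\tau\|_{2q}\lesssim\sum_{g\ge0}2^{\varepsilon g}\cdot t\,2^{-2\varepsilon g}\lesssim t.$$

(iii) Let $\bar\pi_\tau$ be the right-hand side of (2). Since $\hat\sigma$ and $\sigma$ are independent given $T$,
$$\mathbb P(\hat\sigma(v_i)>t)=\mathbb E\sum_v\pi_i(v)\mathbf 1_{\{\hat\sigma(v)>t\}}\lesssim\sum_\tau\bar\pi_\tau\,\|N^K_\tau\|_2\;\mathbb P(G_\tau>t)^{1/2}.$$
Markov's inequality gives $\mathbb P(G_\tau>t)^{1/2}\lesssim2^{2q\varepsilon(y-x)}\min\{1,MW/t\}^q$. Apply Lemma 4.2, and note that $2^{-z}M(x,z)=2^{-(1-\theta)(z-x)}$. The remaining factors sum over $y$ to
$$2^{-(K-1)(x-h)_+}\sum_{y\ge x}2^{\delta(y-x)-(y-h)_+}\lesssim\chi(x-h).$$
This proves (6). Integrating (6) against $pt^{p-1}\,dt$ gives (7), because $q>p$. □

In the three theorems below we use $|\hat\sigma(v_i)-i|\le\max\{\hat\sigma(v_i),i\}$. When $i>n/2$, the error is always smaller than $i$.

**Theorem 4.4.** *Let $a\in(-1,\infty]$ and $p>0$ with $p\ne\beta$. For every $i\in[n]$,*
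$$\boxed{\mathcal R_{p,i}(\hat\sigma_*)\lesssim\varphi_p(i).}$$

*Proof.* We may assume $i\le n/2$. If $a=\infty$, choose $\theta<1/(1+p)$. In all cases, $\eta$ then has the sign of $p-\beta$. We apply (7) with $W=W_*$.

If $\eta<0$, use $W_*\le(1+z-x)^2$ and sum over $z\ge x$. Since $\delta<p<K$,
$$\mathbb E\,\hat\sigma_*(v_i)^p\lesssim\sum_x\chi(x-h)2^{px}\lesssim i^p .$$

If $\eta>0$, use $W_*\le(1+L-z)^2$ and sum over $z\le L$. Since $\delta<\kappa<K$,
$$\mathbb E\,\hat\sigma_*(v_i)^p\lesssim n^\eta\sum_x\chi(x-h)2^{\kappa x}\lesssim n^\eta i^\kappa=\varphi_p(i)^p.\qquad\square$$

We turn to the critical moment. The orderings in the next statement depend on $a$ and on the chosen profile.

**Theorem 4.5.** *Let $a<\infty$ and $p=\beta$. Let $r_1,\dots,r_n>0$ and $A\ge1$ satisfy*
$$A^{-1}(j/i)^{1/2}\le r_j/r_i\le A(j/i)^2\qquad(1\le i\le j\le n) \tag{8}$$
*and*
$$\sum_{i=b}^n\frac{\ell(i)^{1+1/p}}{r_i}\le A\,\ell(b)\qquad(1\le b\le n). \tag{9}$$
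*Then some estimator satisfies $\mathcal R_{p,i}(\hat\sigma)\le C(a,A)\,r_i$ for all $i\in[n]$.*

*This applies, with $A$ depending only on $a$, to the profile $r_i=i\,\ell(i)^{1+1/p}$. It also applies to $r_i=\varphi_p(i)(1+|\log(i/i_0)|)^2$, for any $i_0\in[n]$.*

*Proof.* For $1\le x\le L$, set
$$D_x=L+1-x,\qquad w(x)=\frac{r_{2^{x-1}}}{2^xD_x^{1/p}}.$$
For the integers $i\in(2^{x-2},2^{x-1}]$ we have $r_i\asymp r_{2^{x-1}}$ and $\ell(i)\asymp D_x$. Splitting (9) into these blocks gives
$$\sum_{x'\ge x}\frac{D_{x'}}{w(x')}\lesssim D_x . \tag{10}$$
In particular $w\gtrsim1$, and so $r_i\gtrsim i$ for all $i$.

We show that $W(x,z)=w(x)$ is admissible. Fix $t>0$ and split the sum according to $x$. The values of $x$ with $M(x,L)\le t$ contribute $\lesssim t$ in total, by two geometric sums.

Any other $x$ that contributes satisfies $2^xw(x)\le t<M(x,L)\le2^L$, and its contribution is $\lesssim t/w(x)$. Put $D=L+1-\log_2t>1$. The inequality $t<M(x,L)$ gives $D_x\le D/(1-\gamma)$. The inequality $2^x\lesssim t$, together with $D_x\ge1$, gives $D_x\gtrsim D$. By (10), the sum of $1/w(x)$ over these $x$ is bounded. Hence $W$ is admissible.

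Take the ordering of Proposition 4.3(ii). Here $\eta=0$ and $\kappa=p$, so for $i\le n/2$, (7) gives
$$\mathbb E\,\hat\sigma(v_i)^p\lesssim\sum_x\chi(x-h)\,2^{px}D_x\,w(x)^p=\sum_x\chi(x-h)\,r_{2^{x-1}}^p\lesssim r_i^p .$$
The last step uses (8), $\delta<p/2$ and $K>2p$. Since $r_i\gtrsim i$, the main claim follows.

Both examples satisfy (8), because $1\le\ell(i)/\ell(j)\le1+\log(j/i)$ for $i\le j$, and $1+|\log(i/i_0)|$ also changes by a factor at most $1+\log(j/i)$. They satisfy (9) because
$$\sum_{i=b}^n\frac1i\le\ell(b)\qquad\text{and}\qquad\sum_{i\geq1}\frac1{i\,(1+|\log(i/i_0)|)^2}\lesssim1.\qquad\square$$

For tail bounds, call $\omega:[1,\infty)\to[1,\infty)$ a *gauge* if it is nondecreasing and $\omega(S^2)\le A\,\omega(S)$ for some constant $A$ and all $S\ge1$. A gauge grows at most like a power of $\log(eS)$. Treating $U\le S$ and $U>S$ separately, we deduce
$$\omega(SU)\lesssim U^{1/2}\omega(S)\qquad(S,U\ge1). \tag{11}$$

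**Theorem 4.6.** *Let $a<\infty$.*

*(i) Let $\omega$ be a gauge with $\int_1^\infty\frac{dS}{S\omega(S)}<\infty$. For each $n$, some estimator satisfies*
$$\boxed{\mathbb P(|\hat\sigma(v_i)-i|>Si)\le C\Big(\frac{\omega(S)}S\Big)^\beta\quad\text{for all }i\in[n],\ S\ge1,} \tag{12}$$
*where $C$ depends only on $a$ and $\omega$. For $\omega(S)=\log^2(eS)$, one may take $\hat\sigma=\hat\sigma_*$.*

*(ii) For each prescribed $i$, some estimator satisfies $\mathbb P(|\hat\sigma(v_i)-i|>Si)\lesssim S^{-\beta}$ for all $S\ge1$.*

*Proof.* Use the parameters associated with $p=\beta$. We may assume $i\le n/2$, and it suffices to bound $\mathbb P(\hat\sigma(v_i)>Si)$. Since $1-\gamma=\beta\gamma$ and $q>\beta$, two geometric sums give
$$\sum_{d\ge0}2^{-(1-\gamma)d}\min\{1,2^{\gamma d}/U\}^q\lesssim U^{-\beta}\qquad(U>0). \tag{13}$$

(i) Let $W(x,z)=\omega(2^{\gamma d})$, where $d=z-x$. For a fixed $d$, the sum in the definition of admissibility is at most $2t/\omega(2^{\gamma d})$. These bounds are summable in $d$ by the integral condition, so $W$ is admissible. Take a $W$-controlled ordering. If $\omega(S)=\log^2(eS)$, then $W_*\lesssim W$, so $\hat\sigma_*$ is one.

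Apply (6) with $t=Si$, and write $U_x=S2^{h-x}$. Then $MW/t=2^{\gamma d}\omega(2^{\gamma d})/U_x$. In the minimum of this quantity and $1$, replace $\omega(2^{\gamma d})$ by $\omega(\max(U_x,1))$. This increases the minimum or leaves it unchanged if $2^{\gamma d}\le U_x$, and the new minimum equals $1$ otherwise. By (13) and (11),
$$\mathbb P(\hat\sigma(v_i)>Si)\lesssim\sum_x\chi(x-h)\Big(\frac{\omega(\max(U_x,1))}{U_x}\Big)^\beta$$
$$\lesssim\Big(\frac{\omega(S)}S\Big)^\beta\Big[\sum_{x\le h}2^{-(\beta/2-\delta)(h-x)}+\sum_{x>h}2^{-(K-\beta)(x-h)}\Big].$$
The bracket is bounded.

(ii) Let $W(x,z)=(1+|x-h|)^2$. A fixed $x$ contributes $\lesssim t/(1+|x-h|)^2$ to the sum in the definition of admissibility, so $W$ is admissible. By (6) and (13), a $W$-controlled ordering satisfies
$$\mathbb P(\hat\sigma(v_i)>Si)\lesssim S^{-\beta}\sum_x\chi(x-h)2^{\beta(x-h)}(1+|x-h|)^{2\beta}\lesssim S^{-\beta}.\qquad\square$$

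### 4.3 Lower Bound

The lower bounds come from (1). The frontier contains many plausible candidates for $v_i$, and they must receive distinct ranks.

For $j\ge2$ and $2^kj\le n$, let $Z_{j,k}$ be the number of large vertices $v\in F_j$ with $v\le2^kj$. By Lemma 4.1(c),
$$\mathbb EZ_{j,k}\gtrsim\sum_{u<j}u^{-\gamma}\sum_{v=j}^{2^kj}v^{\gamma-1}\gtrsim j\int_1^{2^k}t^{\gamma-1}\,dt .$$
So there are $c_1>0$ and an integer $k_0\geq1$, depending only on $a$, such that
$$\mathbb EZ_{j,k}\ge\max\{2,\ c_1j2^{\gamma k}\}\qquad(k\ge k_0). \tag{14}$$

**Theorem 4.7.** *Let $a\in(-1,\infty]$ and $p>0$. For every estimator and every $i\in[n]$,*
$$\boxed{\mathcal R_{p,i}(\hat\sigma)\gtrsim\varphi_p(i).}$$

*Proof.* Among $N$ distinct integers, the $l$-th closest to $i$ is at distance at least $(l-1)/2$ from $i$. Hence any set $V$ of vertices satisfies
$$\sum_{v\in V}|\hat\sigma(v)-i|^p\gtrsim(|V|-1)_+^{1+p}. \tag{15}$$
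Put $j=\max(i,2)$, so that $\hat\sigma(v_i)$ and $\hat\sigma(v_j)$ have the same law.

*Case 1: $2^{k_0}j\le n$.* Every large vertex $v$ satisfies
$$\frac{s(v)}n\ge\frac{c_0}v\ge\frac{c_0}2\sum_{k\geq 0:\,2^kj\ge v}\frac1{2^kj}.$$
Use this in (1), and then apply (15), Jensen's inequality and (14). With $k_1=\lfloor\log_2(n/j)\rfloor$, we obtain
$$\mathcal R_{p,i}(\hat\sigma)^p\gtrsim\sum_{k=k_0}^{k_1}\frac{(\mathbb EZ_{j,k}-1)^{1+p}}{2^kj}\gtrsim j^p\sum_{k=k_0}^{k_1}2^{((1+p)\gamma-1)k}\asymp\varphi_p(i)^p .$$

*Case 2: $2^{k_0}j>n$.* Here $i\asymp n\asymp\varphi_p(i)$. Let $v$ be a leaf of $T$. In a history with $2\le\sigma(v)\le i$, delaying $v$ to position $i$ produces another history, and this map is at most $n$-to-one. Therefore
$$\pi_i(v)\ge\frac1n\,\mathbb P(2\le\sigma(v)\le i\mid T).$$
Let $V$ be the set of leaves with arrival time in $[2,i]$. Lemma 4.1(d) gives $\mathbb E|V|\gtrsim n$ once $n$ exceeds a constant. By (15) and Jensen's inequality, for $n$ larger than some $n_0=n_0(a)$,
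$$\mathcal R_{p,i}(\hat\sigma)^p\ge\frac1n\,\mathbb E\sum_{v\in V}|\hat\sigma(v)-i|^p\gtrsim n^p .$$

Finally, suppose $3\le n\le n_0$. With probability bounded below, $T$ is a star and $v_i$ is a leaf. Given this event and $T$, the vertex $v_i$ is uniform among at least two leaves. The error is then at least $1$ with probability at least $1/2$. □

The next result shows that condition (9) is necessary. It needs no regularity assumption.

**Theorem 4.8.** *Let $a<\infty$ and $p=\beta$. For every estimator and every $b\in[n]$,*
$$\boxed{\sum_{i=b}^n\frac{\ell(i)^{1+1/p}}{\mathcal R_{p,i}(\hat\sigma)}\lesssim\ell(b).}$$

*Proof.* Write $r_i=\mathcal R_{p,i}(\hat\sigma)$. By Theorem 4.7, the terms with $i>n/4$ have bounded sum. The term $i=1$, which is present only when $b=1$, is $\lesssim\ell(1)$.

The remaining indices are covered by the nonempty blocks $I_x=[2^x,2^{x+1})\cap[b,n]$ with $x\ge1$ and $2^{x+2}\le n$. In each such block, choose an index $i=i_x$ that minimizes $r_i$, and let
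$$V_x=\{v\ge i_x:\ \mathrm{pa}(v)\in[2^{x-1},2^x)\}\subset F_{i_x}.$$
The sets $V_x$ are pairwise disjoint. Put $\rho(v)=\hat\sigma(v)+b$ and $H_x=\mathbb E\sum_{v\in V_x}1/\rho(v)$. Since $\hat\sigma$ is a bijection,
$$\sum_xH_x\le\sum_{k=1}^n\frac1{k+b}\le\ell(b). \tag{16}$$

Fix a block and write $i=i_x$. Since $i\le n/2$, Lemma 4.1(c) gives
$$\mathbb E\sum_{v\in V_x}\Big(\frac{s(v)}n\Big)^\gamma\gtrsim\sum_{2^{x-1}\le u<2^x}u^{-\gamma}\sum_{v=i}^n\frac1v\gtrsim i^{1-\gamma}\ell(i).$$
On the other hand, $p\gamma=1-\gamma$. Hölder's inequality and (1) give
$$\mathbb E\sum_{v\in V_x}\Big(\frac{s(v)}n\Big)^\gamma\le\Big(\mathbb E\sum_{v\in V_x}\frac{s(v)}n\rho(v)^p\Big)^\gamma H_x^{1-\gamma}\le\big(\mathbb E\rho(v_i)^p\big)^\gamma H_x^{1-\gamma}.$$
We have $\rho(v_i)\le|\hat\sigma(v_i)-i|+2i$, and $i\lesssim r_i$ by Theorem 4.7. So $\mathbb E\rho(v_i)^p\lesssim r_i^p$, and the last expression is $\lesssim(r_iH_x)^{1-\gamma}$.

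Since $1/(1-\gamma)=1+1/p$, comparing the two estimates yields
$$\frac{i\,\ell(i)^{1+1/p}}{r_i}\lesssim H_x .$$
By the choice of $i$, the whole block $I_x$ contributes $\lesssim H_x$. Now apply (16). □

**Theorem 4.9.** *Let $a<\infty$.*

*(i) Let $\omega$ be a gauge. If for every $n$ some estimator satisfies (12), with $C$ independent of $n$, then $\int_1^\infty\frac{dS}{S\omega(S)}<\infty$.*

*(ii) There is $c=c(a)>0$ such that, for every estimator, every $i$ and every $1\le S\le c(n/i)^\gamma$,*
$$\mathbb P(|\hat\sigma(v_i)-i|>Si)\gtrsim S^{-\beta}.$$

*Proof.* (i) Take $n=4^J$. For $1\le x\le J$ and $0\le d<J$, put $i=2^x$ and $U=2^{\gamma d}$. Let $V_{x,d}$ be the set of large vertices in $[2^{x+d},2^{x+d+1})$ whose parent lies in $[2^{x-1},2^x)$. These sets are pairwise disjoint, and $V_{x,d}\subset F_i$. Lemma 4.1(c) gives $\mathbb E|V_{x,d}|\ge c_2iU$ for some $c_2>0$.

Let $S=BU\omega(U)$, where $B\ge1$ is a constant chosen below. For $d$ at least some $d_0=d_0(B,\omega,a)$, we have $S\le U^2$, and hence $\omega(S)/S\le A/(BU)$. Every $v\in V_{x,d}$ satisfies $s(v)/n\ge c_02^{-x-d-1}$. By (1) and (12),
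$$\mathbb E\,\#\{v\in V_{x,d}:|\hat\sigma(v)-i|>Si\}\le\frac{2^{x+d+1}}{c_0}\,C\Big(\frac A{BU}\Big)^\beta=\frac{2C}{c_0}\Big(\frac AB\Big)^\beta iU .$$
Choose $B$ so that this is at most $c_2iU/2$. The other vertices of $V_{x,d}$ have rank at most $2Si$, so
$$\mathbb E\sum_{v\in V_{x,d}}\frac1{\hat\sigma(v)}\ge\frac{c_2}{4B\,\omega(2^{\gamma d})}\qquad(d_0\le d<J).$$
Summing over $x$ and $d$,
$$J\sum_{d=d_0}^{J-1}\frac{c_2}{4B\,\omega(2^{\gamma d})}\le\sum_{k=1}^n\frac1k\le1+J\log4 .$$
Letting $J\to\infty$ shows that $\sum_d1/\omega(2^{\gamma d})<\infty$. Since $\omega$ is monotone, the integral converges.

(ii) Let $j=\max(i,2)$, and let $k\ge k_0$ be the least integer with $c_12^{\gamma k}\ge4S$. Then $2^{\gamma k}\lesssim S$, so $2^kj\le n$ if $c$ is small enough. At most $3Sj$ vertices have rank within $Si$ of $i$. By (1) and (14),
$$\mathbb P(|\hat\sigma(v_i)-i|>Si)\ge\frac{c_0}{2^kj}\,(\mathbb EZ_{j,k}-3Sj)\ge c_0S2^{-k}\gtrsim S^{1-1/\gamma}=S^{-\beta}.\qquad\square$$

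**Remark (range of $S$).** The restriction on $S$ in (ii) cannot be dropped. For $S=t(n/i)^\gamma$ and any $p>\beta$, Theorem 4.4 and Markov's inequality give
$$\mathbb P(|\hat\sigma_*(v_i)-i|>Si)\lesssim t^{-(p-\beta)}S^{-\beta}.$$

We conclude with the optimal risks. Infima are taken over all estimators.

**Corollary 4.10.** *Let $a\in(-1,\infty]$ and $p>0$. For every $i\in[n]$, $\inf_{\hat\sigma}\mathcal R_{p,i}(\hat\sigma)\asymp\varphi_p(i)$. Moreover,*
$$\inf_{\hat\sigma}\max_{i\in[n]}\frac{\mathcal R_{p,i}(\hat\sigma)}{\varphi_p(i)}\asymp\begin{cases}1&\text{if }p\ne\beta,\\ \log n&\text{if }p=\beta,\end{cases}$$
*and*
$$\inf_{\hat\sigma}\max_{i\in[n]}\frac{\mathcal R_{p,i}(\hat\sigma)}{i}\asymp\begin{cases}1&\text{if }p<\beta,\\ (\log n)^{1+1/p}&\text{if }p=\beta,\\ n^{\gamma-(1-\gamma)/p}&\text{if }p>\beta.\end{cases}$$

*Proof.* For $p\ne\beta$, everything follows from Theorems 4.4 and 4.7.

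Let $p=\beta$. The first claim follows from Theorem 4.7 and the second profile in Theorem 4.5, with $i_0=i$. The first profile in Theorem 4.5 gives the two remaining upper bounds.

For the lower bounds, apply Theorem 4.8 with $b=1$. If $\mathcal R_{p,i}\le B\varphi_p(i)$ for all $i$, then
$$\log^2n\asymp\sum_{i=1}^n\frac{\ell(i)}i\lesssim B\log n .$$
If $\mathcal R_{p,i}\le Bi$ for all $i$, then
$$(\log n)^{2+1/p}\asymp\sum_{i=1}^n\frac{\ell(i)^{1+1/p}}i\lesssim B\log n.\qquad\square$$
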